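\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\wt}{wt}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Quantum Fisher information matrices of thermal states for R\'enyi orders above one: formulas and hardness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
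\maketitle

\begin{abstract}
The $\alpha$-$z$ information matrices are the quantum Fisher information matrices obtained from the Hessians of the $\alpha$-$z$ R\'enyi relative entropies. For $\alpha\in(0,1)$, Wilde expressed them for thermal and time-evolved states as averages over real-time evolution, which allows them to be estimated efficiently from copies of the state. He asked for similar expressions when $\alpha>1$. We show that the formulas extend to $\alpha>1$, but that efficient estimation does not extend in general unless $\mathsf{P}^{\#\mathsf P}\subseteq\mathsf{BQP}$. The extended formulas involve imaginary-time evolution up to time $r=(\alpha-1)/z$. Consider finite-range qubit Hamiltonians with couplings at most $J$. Whenever $rJ$ exceeds an absolute constant, we construct two-dimensional Hamiltonians whose thermal states can be prepared in polynomial time, and for which estimating one matrix element to constant additive error is $\#\mathsf P$-hard. This holds even if the element is promised to be bounded by a constant. For the same family, it is $\mathsf{NP}$-hard to tell whether the element is bounded or exponentially large in the number of qubits. The right logarithmic derivative information matrix is a special case. Both the dimension and the size of $rJ$ matter: if the lattice is one-dimensional, or if $rJ$ is below a constant determined by the range and the dimension, then every element for a thermal state is bounded and can be estimated to error $\varepsilon$ in polynomial time from $O(\varepsilon^{-2})$ copies.
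\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

A smooth quantum divergence induces a metric on a parameterized family of states through its Hessian, and different divergences can induce different metrics \cite{Pet96}. These quantum Fisher information matrices are the input to natural gradient descent. To use one of them for training a quantum Boltzmann machine, that is, a parameterized thermal state, one has to estimate its elements.

Patel and Wilde gave such estimation algorithms for the Fisher--Bures and Kubo--Mori matrices \cite{PW24}. Minervini, Patel, and Wilde added the Wigner--Yanase matrix and time-evolved states \cite{MPW25}. Wilde then unified these results by means of the $\alpha$-$z$ R\'enyi relative entropies of \cite{AD15}. For $\alpha\in(0,1)$ and $z>0$, he showed that every element of the $\alpha$-$z$ information matrix of a thermal or time-evolved state is a correlation function averaged over a random real time \cite[Theorems~32 and 35]{Wil25}. For a thermal state of a Hamiltonian with Pauli terms, the diagonal elements are therefore at most one. Each element can be estimated to error $\varepsilon$ from $O(\varepsilon^{-2})$ copies of the state, at any temperature and in any geometry. These formulas have since been applied to bosonic Gaussian states \cite{HW24,MEW26}.

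The restriction to $\alpha<1$ excludes the sandwiched and Petz--R\'enyi matrices of order above one. It also excludes the right logarithmic derivative (RLD) matrix, which is the case $(\alpha,z)=(2,1)$. The conclusion of \cite{Wil25} asks whether there are comparable expressions for $\alpha>1$. We answer this question and determine how far the accompanying algorithms can be extended.

\subsection{Summary of results}

For $\alpha>1$ and $z>0$, set
\begin{equation}
r\coloneqq\frac{\alpha-1}{z}.
\end{equation}
We study finite-range Hamiltonians on $n$ qubits whose Pauli coefficients have magnitude at most $J$. The inverse temperature is absorbed into $J$. Our results are the following.

\begin{itemize}
\item Wilde's two formulas extend to all $\alpha>1$ and $z>0$ (Theorem~\ref{thm:formula}). The average over real times is replaced by an integral over imaginary times $s\in[-r,r]$, with a staircase weight proportional to $\lfloor\alpha-z|s|\rfloor$, minus a bounded real-time correction. The correction vanishes when $\alpha$ is an integer.

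\item If $rJ\geq35$, then a translation-invariant nearest-neighbor interaction on the square lattice has a diagonal element between $e^{rJn/2}$ and $e^{2rJn}$, for arbitrarily large $n$ (Theorem~\ref{thm:growth}). The parameter in question is a field on a single qubit.

\item Our main result is a computational lower bound (Theorem~\ref{thm:hard}). If $rJ$ exceeds an absolute constant, then there is a family of two-dimensional Hamiltonians whose thermal states can be prepared in polynomial time, but for which it is $\#\mathsf P$-hard to estimate one diagonal element to additive error one. This remains true under the promise that the element is bounded by a constant. It is also $\mathsf{NP}$-hard to distinguish a bounded element from one of size $e^{\Omega(rJn)}$. Both statements hold for time-evolved states as well.

\item If the lattice is one-dimensional, or if $rJ$ is below a constant determined by the range and the dimension, then the elements for thermal states are bounded independently of $n$. They can then be estimated in polynomial time from $O(\varepsilon^{-2})$ copies (Theorem~\ref{thm:easy}).
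\end{itemize}

Take two-dimensional Hamiltonians of a sufficiently large fixed range, and assume $\mathsf P^{\#\mathsf P}\not\subseteq\mathsf{BQP}$. The last two items show that efficient estimation extends from $\alpha<1$ to $\alpha<1+\Theta(z/J)$ and no further.

Thermal expectation values are known to be hard to approximate in various settings (see, e.g., \cite{Sly10,BCGW22}). Hardness of that kind does not apply to the algorithms of \cite{Wil25}, because those algorithms are handed copies of the state. In our family the state is easy to prepare at every fixed temperature, so that all of its information matrices with $\alpha<1$ can be estimated in quantum polynomial time.

The source of the exponential growth is due to Bouch \cite{Bou15}. He found lattice trees that can be grown in nearly factorially many orders, and he used them to show that imaginary-time evolution of a local operator can diverge in norm in two dimensions. Cao obtained related bounds on spectral functions at infinite temperature \cite{Cao21}. Recently, Pettinari \cite{Pet26} and Wesle \cite{Wes26} built on Bouch's idea to disprove the weak Gibbs conjecture. Section~\ref{sec:growth} is an application of the same mechanism, and its use of an empty reference state and of nonnegative matrix entries has a close counterpart in \cite{Wes26}. Scandi and Alhambra found such divergences in long-range chains and asked what consequences they have \cite{SA26}.

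The main new step here is to use this growth as an amplifier for the acceptance probability of a quantum circuit. We start from the Feynman--Kitaev clock \cite{KSV02}, laid out in the plane as in \cite{OT08}. At constant temperature, however, energy penalties do not enforce a valid clock or a valid input, and the amplifier would magnify even an exponentially small signal from an invalid configuration. We therefore design a clock that checks its own conserved defects, and we let it run a reflection about a single vector. Invalid configurations then send no signal at all. The remaining tools are standard and are credited where they are used.

\subsection{Paper organization}

Section~\ref{sec:prelim} fixes notation and recalls what we need from \cite{Wil25}. Section~\ref{sec:formula} derives the formulas for $\alpha>1$ and three estimates used later. Section~\ref{sec:growth} gives the translation-invariant example. Section~\ref{sec:hard} proves the hardness theorem, and Section~\ref{sec:easy} gives the complementary algorithms. Section~\ref{sec:conclusion} lists some open questions. Appendix~\ref{app:prep} shows how to prepare the thermal states used in the hardness proof.

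\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite dimensional, $\|\cdot\|$ is the operator norm, and $\langle Y\rangle_\rho\coloneqq\Tr[Y\rho]$. We write $X_c$ for the Pauli $X$ operator on a qubit $c$.

\subsection{\texorpdfstring{$\alpha$-$z$}{alpha-z} Information matrices}

For $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$, let
\begin{equation}
D_{\alpha,z}(\rho\|\sigma)\coloneqq\frac1{\alpha-1}\ln\Tr\!\left[\left(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\right)^z\right].
\end{equation}
Given a smooth family $(\rho(\theta))_{\theta\in\mathbb R^L}$ of positive definite states, the matrix $I_{\alpha,z}(\theta)$ is $1/\alpha$ times the Hessian of $\varepsilon\mapsto D_{\alpha,z}(\rho(\theta)\|\rho(\theta+\varepsilon))$ at $\varepsilon=0$.

\begin{fact}[{\cite[Theorem~10]{Wil25}}]\label{fact:spectral}
If $\rho(\theta)=\sum_k\lambda_k\Pi_k$ is a spectral decomposition, then
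\begin{equation}
[I_{\alpha,z}(\theta)]_{i,j}=\sum_{k,\ell}\zeta_{\alpha,z}(\lambda_k,\lambda_\ell)\Tr[\Pi_k(\partial_i\rho)\Pi_\ell(\partial_j\rho)],
\end{equation}
where $\zeta_{\alpha,z}(x,x)=1/x$ and, for $x\neq y$,
\begin{equation}
\zeta_{\alpha,z}(x,y)=\frac{z}{\alpha(1-\alpha)}\,\frac{x^{\frac{1-\alpha}z}-y^{\frac{1-\alpha}z}}{x-y}\,\frac{x^{\frac\alpha z}-y^{\frac\alpha z}}{x^{\frac1z}-y^{\frac1z}}.
\end{equation}
\end{fact}

We mostly work with the positive even function
\begin{equation}\label{eq:f}
f_{\alpha,z}(\omega)\coloneqq\zeta_{\alpha,z}(e^{-\omega},1)\,\frac{1-e^{-\omega}}{\omega}
=\frac{2z}{\alpha(\alpha-1)\omega}\,\frac{\sinh\frac{(\alpha-1)\omega}{2z}\,\sinh\frac{\alpha\omega}{2z}}{\sinh\frac{\omega}{2z}},\qquad f_{\alpha,z}(0)=1.
\end{equation}

\begin{fact}[{\cite[Lemma~34 and Corollary~36]{Wil25}}]\label{fact:tent}
For $\alpha\in(0,1)$ and $z>0$, the function
\begin{equation}
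p_{\alpha,z}(t)\coloneqq\frac{z}{2\pi\alpha(1-\alpha)}\ln\!\left(1+\frac{\sin^2(\pi\alpha)}{\sinh^2(\pi zt)}\right)
\end{equation}
is a probability density on $\mathbb R$ with characteristic function $f_{\alpha,z}$. In particular, $p\coloneqq p_{1/2,1/2}$ has characteristic function $\tanh(\omega/2)/(\omega/2)$.
\end{fact}

These densities have exponentially decaying tails. For a density $q$ and a Hermitian operator $H$, define the channel $\Phi_{q,H}(Y)\coloneqq\int dt\,q(t)\,e^{-itH}Ye^{itH}$.

\subsection{Thermal states and time-evolved states}

For a Hermitian operator $H$ with spectral decomposition $\sum_k\mu_k\Pi_k$, we use the notation
\begin{equation}\label{eq:notation}
Z\coloneqq\Tr[e^{-H}],\qquad\omega_{k\ell}\coloneqq\mu_k-\mu_\ell,\qquad\Lambda_{k\ell}\coloneqq\int_0^1dy\,e^{-y\mu_k-(1-y)\mu_\ell}.
\end{equation}
Evaluating the integral gives
\begin{equation}\label{eq:logmean}
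\Lambda_{k\ell}=\frac{e^{-\mu_\ell}-e^{-\mu_k}}{\omega_{k\ell}}=\frac{e^{-\mu_k}+e^{-\mu_\ell}}2\cdot\frac{\tanh(\omega_{k\ell}/2)}{\omega_{k\ell}/2}.
\end{equation}
With $\lambda_k=e^{-\mu_k}/Z$, homogeneity of $\zeta_{\alpha,z}$ gives $\zeta_{\alpha,z}(\lambda_k,\lambda_\ell)\Lambda_{k\ell}/Z=f_{\alpha,z}(\omega_{k\ell})$.

A parameterized thermal state is $\rho(\theta)=e^{-H(\theta)}/Z$, where $H(\theta)=\sum_{j=1}^L\theta_jH_j$ and each $H_j$ is Hermitian. By Duhamel's formula, $\Pi_k(\partial_i\rho)\Pi_\ell=-(\Lambda_{k\ell}/Z)\,\Pi_k(H_i-\langle H_i\rangle_\rho)\Pi_\ell$. Fact~\ref{fact:spectral} thus becomes
\begin{equation}\label{eq:thermal}
[I_{\alpha,z}(\theta)]_{i,j}=\frac1Z\sum_{k,\ell}f_{\alpha,z}(\omega_{k\ell})\Lambda_{k\ell}\Tr[\Pi_kH_i\Pi_\ell H_j]-\langle H_i\rangle_\rho\langle H_j\rangle_\rho .
\end{equation}

A time-evolved state is $\sigma(\phi)=e^{-iH(\phi)}\rho\,e^{iH(\phi)}$, where $\rho$ is the thermal state of a fixed Hermitian operator $G$. Let $\Psi_\phi(Y)\coloneqq\int_0^1dt\,e^{itH(\phi)}Ye^{-itH(\phi)}$. Then $\partial_j\sigma=e^{-iH(\phi)}\,i[\rho,\Psi_\phi(H_j)]\,e^{iH(\phi)}$. With \eqref{eq:notation} now referring to $G$, Fact~\ref{fact:spectral} gives
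\begin{equation}\label{eq:evolved}
[I_{\alpha,z}(\phi)]_{i,j}=\frac1Z\sum_{k,\ell}\omega_{k\ell}^2\,f_{\alpha,z}(\omega_{k\ell})\Lambda_{k\ell}\Tr[\Pi_k\Psi_\phi(H_i)\Pi_\ell\Psi_\phi(H_j)].
\end{equation}
Up to notation, \eqref{eq:thermal} and \eqref{eq:evolved} appear in \cite[Sections~8.1 and 9.1]{Wil25}. They hold for every $\alpha$ and $z$.

\subsection{Lattice Hamiltonians}

A \emph{$d$-dimensional lattice Hamiltonian of range $R$ and strength $J$} is an operator $H(\theta)=\sum_j\theta_jH_j$ on $n$ qubits located at distinct points of $\mathbb Z^d$. The $H_j$ are distinct non-identity Pauli strings whose supports have diameter at most $R$, and $|\theta_j|\leq J$ for all $j$. We allow a multiple of the identity to be added, since this changes neither the state nor its information matrices.

Let $\Delta$ be an upper bound on the number of strings $H_j$ whose support meets that of a given $H_i$, counting $H_i$ itself. It can be chosen to depend only on $d$ and $R$. In computational problems, the input is the list of the $H_j$ and of the $\theta_j$, which are rational numbers with polynomially many bits. The quantities $\alpha,z,J,d,R,\Delta$ are fixed.

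\section{\texorpdfstring{$\alpha$-$z$}{alpha-z} Information matrices from imaginary-time evolution}\label{sec:formula}

This section extends Wilde's formulas to $\alpha>1$ (Theorem~\ref{thm:formula}) and then proves the estimates on which our lower bounds rest (Lemma~\ref{lem:F}). From here on, $\alpha>1$ and $z>0$ unless stated otherwise.

\subsection{Formulas for thermal and time-evolved states}

Let $a\coloneqq\alpha-\lfloor\alpha\rfloor$, and define
\begin{equation}
\kappa_{\alpha,z}(s)\coloneqq\frac{z\lfloor\alpha-z|s|\rfloor}{\alpha(\alpha-1)}\quad(|s|\leq r),\qquad c_\alpha\coloneqq\frac{a(1-a)}{\alpha(\alpha-1)}\in[0,1).
\end{equation}
For a Hermitian operator $H$, set
\begin{equation}\label{eq:Xi}
\Xi_H(Y)\coloneqq\int_{-r}^rds\,\kappa_{\alpha,z}(s)\,e^{sH}Ye^{-sH}-c_\alpha\,\Phi_{p_{a,z},H}(Y).
\end{equation}
The second term is omitted if $a=0$.

\begin{thm}\label{thm:formula}
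For all $\alpha>1$ and $z>0$, the information matrices of thermal states and of time-evolved states are given respectively by
\begin{align}
[I_{\alpha,z}(\theta)]_{i,j}&=\frac12\left\langle\left\{\Xi_{H(\theta)}(H_i),\Phi_{p,H(\theta)}(H_j)\right\}\right\rangle_{\rho(\theta)}-\langle H_i\rangle_{\rho(\theta)}\langle H_j\rangle_{\rho(\theta)},\label{eq:formula-thermal}\\
[I_{\alpha,z}(\phi)]_{i,j}&=\left\langle\left[\Xi_G(\Psi_\phi(H_i)),[G,\Psi_\phi(H_j)]\right]\right\rangle_\rho .
\end{align}
\end{thm}

\begin{proof}
Put $u=\omega/2z$. For $\beta\geq0$, define
\begin{equation}
g_\beta(\omega)\coloneqq\frac z\omega\cdot\frac{\cosh((2\beta-1)u)-\cosh u}{\sinh u}.
\end{equation}
By \eqref{eq:f}, $g_\beta=\beta(\beta-1)f_{\beta,z}$ for $\beta\notin\{0,1\}$, and $g_0=g_1=0$. For $\beta\geq1$,
\begin{equation}
g_\beta(\omega)-g_{\beta-1}(\omega)=\frac{2z}\omega\sinh((2\beta-2)u)=z\int_{-(\beta-1)/z}^{(\beta-1)/z}ds\,e^{s\omega}.
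\end{equation}
Sum this over $\beta=\alpha,\alpha-1,\ldots,a+1$. A point $s\in[-r,r]$ lies in exactly $\lfloor\alpha-z|s|\rfloor$ of the intervals of integration. Dividing by $\alpha(\alpha-1)$ and applying Fact~\ref{fact:tent} to $g_a$, we obtain
\begin{equation}\label{eq:staircase}
f_{\alpha,z}(\omega)=\int_{-r}^rds\,\kappa_{\alpha,z}(s)\,e^{s\omega}-c_\alpha\int_{-\infty}^\infty dt\,p_{a,z}(t)\,e^{-it\omega}.
\end{equation}
Hence $\Pi_k\Xi_H(Y)\Pi_\ell=f_{\alpha,z}(\omega_{k\ell})\Pi_kY\Pi_\ell$. For $\rho=e^{-H}/Z$, Equation~\eqref{eq:logmean} and Fact~\ref{fact:tent} give
\begin{align}
\tfrac12\langle\{Y,\Phi_{p,H}(Y')\}\rangle_\rho&=\frac1Z\sum_{k,\ell}\Lambda_{k\ell}\Tr[\Pi_kY\Pi_\ell Y'],\\
\langle[Y,[H,Y']]\rangle_\rho&=\frac1Z\sum_{k,\ell}\omega_{k\ell}^2\Lambda_{k\ell}\Tr[\Pi_kY\Pi_\ell Y'].
\end{align}
Comparing with \eqref{eq:thermal} and \eqref{eq:evolved} proves both formulas.
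\end{proof}

Setting $\omega=0$ in \eqref{eq:staircase} shows that $\kappa_{\alpha,z}$ has total mass $1+c_\alpha<2$. For the RLD matrix, $\Xi_H$ is the uniform average of $e^{sH}(\cdot)e^{-sH}$ over $s\in[-1,1]$.

\subsection{Estimates for a diagonal element}

For Hermitian operators $H$ and $W$, define
\begin{equation}\label{eq:F}
F(H,W)\coloneqq\sum_{k,\ell}f_{\alpha,z}(\omega_{k\ell})\Lambda_{k\ell}\Tr[\Pi_kW\Pi_\ell W].
\end{equation}
Every summand is nonnegative. The function $F$ is invariant under simultaneous unitary conjugation. It is also additive over orthogonal subspaces that are invariant under both $H$ and $W$.

Let $V$ be a Hermitian unitary with $\Tr[Ve^{-H}]=0$, and let $\rho=e^{-H}/Z$. We treat two cases at once by writing
\begin{equation}\label{eq:cI}
\cI\coloneqq F(H,W)/Z,\qquad W\in\{V,\ i[H,V]\}.
\end{equation}
If $W=V$, then by \eqref{eq:thermal}, $\cI$ is the diagonal element of the thermal information matrix that belongs to the coefficient of $V$. If $W=i[H,V]$, then each summand of $F(H,V)$ is multiplied by $\omega_{k\ell}^2$. By \eqref{eq:evolved}, $\cI$ is then the information of the time-evolved family $e^{-i\phi V}\rho\,e^{i\phi V}$.

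\begin{lem}\label{lem:F}
Let $E>0$. In items 1 and 2, let $V$ be a Hermitian unitary and $W\in\{V,i[H,V]\}$.
\begin{enumerate}
\item Suppose that $H=H'+H''$, where $0\leq H'\leq E$ and $H''$ commutes with $H'$ and with $V$. Then $F(H,V)\leq e^{rE}Z$ and $F(H,W)\leq(1+E^2)e^{rE}Z$.
\item Suppose that $0\leq H\leq E$ and that $H\ket\Omega=0$ for a unit vector $\ket\Omega$. Then, with $c_0\coloneqq(1-e^{-r})/(2\alpha r)$,
\begin{equation}
F(H,W)\geq c_0E^{-2}\left(\bra\Omega Ve^{rH}V\ket\Omega-e^r\right).
\end{equation}
\item Let $W$ be any fixed Hermitian operator on a space $\mathcal H$. Let $\gamma\mapsto H(\gamma)$ be a smooth family with $0\leq H(\gamma)\leq E$, whose first four derivatives have norm at most $B$. Then, for $j\leq4$,
\begin{equation}
\left|\frac{d^j}{d\gamma^j}F(H(\gamma),W)\right|\leq C(\alpha,z,B)\,\|W\|^2\,e^{rE}\dim\mathcal H .
\end{equation}
\end{enumerate}
\end{lem}

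\begin{proof}
For $u>0$ we have $1\leq(1-e^{-2\alpha u})/(1-e^{-2u})\leq\alpha$. Inserting this into \eqref{eq:f} gives
\begin{equation}\label{eq:fbounds}
\frac{e^{r\omega}-1}{\alpha r\omega}\leq f_{\alpha,z}(\omega)\leq\frac{e^{r\omega}-1}{r\omega}\leq e^{r\omega}\qquad(\omega>0).
\end{equation}

In item 1, $e^{itH}Ve^{-itH}=e^{itH'}Ve^{-itH'}$ for all $t$. Thus $\Pi_kV\Pi_\ell=0$ whenever $|\omega_{k\ell}|>E$. By \eqref{eq:fbounds} and $\Lambda_{k\ell}\leq(e^{-\mu_k}+e^{-\mu_\ell})/2$, it follows that $F(H,V)\leq e^{rE}\Tr[e^{-H}V^2]=e^{rE}Z$. For $W=i[H,V]$, the extra factor $\omega_{k\ell}^2$ is at most $E^2$.

In item 2, keep only the summands with $\mu_\ell=0$ and $\mu_k\geq1$. For these, $\omega_{k\ell}^2\geq1$ and $\Tr[\Pi_kV\Pi_\ell V]\geq\bra\Omega V\Pi_kV\ket\Omega$. Moreover,
\begin{equation}
f_{\alpha,z}(\omega_{k\ell})\Lambda_{k\ell}\geq\frac{e^{r\mu_k}-1}{\alpha r\mu_k}\cdot\frac{1-e^{-\mu_k}}{\mu_k}\geq c_0E^{-2}e^{r\mu_k}.
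\end{equation}
The claim follows because the eigenvalues $\mu_k<1$ contribute at most $e^r$ to $\bra\Omega Ve^{rH}V\ket\Omega$.

In item 3, write \eqref{eq:staircase} as $f_{\alpha,z}(\omega)=\int d\nu(\xi)\,e^{\xi\omega}$. Here $\nu$ is a signed measure on $[-r,r]\cup i\mathbb R$ with $\int d|\nu|(\xi)\,(1+|\xi|)^4<\infty$. Then
\begin{equation}\label{eq:Fintegral}
F(H,W)=\int d\nu(\xi)\int_0^1dy\,\Tr\!\left[e^{(\xi-y)H}\,W\,e^{-(\xi+1-y)H}\,W\right].
\end{equation}
Let $\eta\in\mathbb C$. By Duhamel's formula, the $j$th derivative of $e^{\eta H(\gamma)}$ is a sum of boundedly many integrals, over simplices $t_0+\cdots+t_\ell=1$ with $\ell\leq j$, of products
\begin{equation}
\eta^\ell\,e^{t_0\eta H}H^{(j_1)}e^{t_1\eta H}\cdots H^{(j_\ell)}e^{t_\ell\eta H}.
\end{equation}
Its norm is therefore at most $C(B)(1+|\eta|)^je^{E\max\{\operatorname{Re}\eta,0\}}$. For the two exponents $\eta=\xi-y$ and $\eta=-(\xi+1-y)$ in \eqref{eq:Fintegral}, the numbers $\max\{\operatorname{Re}\eta,0\}$ sum to at most $|\operatorname{Re}\xi|\leq r$. The product rule now gives the claim.
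\end{proof}

\section{Exponentially large information matrices in two dimensions}\label{sec:growth}

In this section we show that a single diagonal element can grow exponentially with the volume (Theorem~\ref{thm:growth}). Throughout the rest of the paper,
\begin{equation}
\tau\coloneqq rJ,\qquad\ket\varphi\coloneqq\frac{\ket0+3\ket1}{\sqrt{10}}.
\end{equation}
On the box $\{0,\ldots,2^k-1\}^2$, which has $n=4^k$ sites, consider
\begin{equation}\label{eq:east}
H\coloneqq J\sum_{v-u\in\{(1,0),(0,1)\}}\proj1_u\otimes\proj\varphi_v,\qquad V\coloneqq X_{(0,0)}.
\end{equation}
This is a two-dimensional version of the quantum East model \cite{PGCGB20}. It has range one and strength $J$. Since $H$ is diagonal on the qubit $(0,0)$, we have $\Tr[Ve^{-H}]=0$.

\begin{thm}\label{thm:growth}
Let $\alpha>1$, $z>0$, and $rJ\geq35$. For all sufficiently large $k$, the thermal element belonging to $V$ in the model \eqref{eq:east} satisfies
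\begin{equation}
e^{rJn/2}\leq\cI\leq e^{2rJn}.
\end{equation}
The lower bound also holds for the time-evolved family generated by $V$.
\end{thm}

For comparison, the thermal element is at most one whenever $\alpha<1$.

The proof uses two elementary inequalities. Let $A$ be a real symmetric matrix with nonnegative entries. For basis vectors $u,u_0,\ldots,u_j$ and numbers $t,t_i\geq0$,
\begin{equation}\label{eq:positivity}
\bra{u_j}e^{(t_1+\cdots+t_j)A}\ket{u_0}\geq\prod_{i=1}^j\bra{u_i}e^{t_iA}\ket{u_{i-1}},\qquad\bra ue^{tA}\ket u\geq e^{t\bra uA\ket u}.
\end{equation}
Also, the entries of $e^{tA}$ are nondecreasing functions of the entries of $A$.

Let $\cT$ be a tree with $m$ vertices and root $o$. Write $\pi(v)$ for the parent of $v$, and $\cT_v$ for the set consisting of $v$ and its descendants. Put a qubit on each vertex, and set
\begin{equation}\label{eq:AT}
A_\cT\coloneqq\sum_{v\neq o}\proj1_{\pi(v)}\otimes\proj\varphi_v .
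\end{equation}
Let $\ket{\mathrm{seed}}$ be the basis state in which only the root equals one, and let $\ket{\mathrm{full}}$ be the all-ones state. The next lemma is a version of Bouch's estimate \cite[Theorem~6.1]{Bou15}. We use a dyadic tree, which keeps the proof short.

\begin{lem}\label{lem:tree}
For every rooted tree on $m$ vertices,
\begin{equation}\label{eq:tree-general}
\bra{\mathrm{full}}A_\cT\ket{\mathrm{full}}=0.9\,(m-1),\qquad\bra{\mathrm{full}}e^{A_\cT}\ket{\mathrm{seed}}\geq\frac{0.3^{\,m-1}}{\prod_{v\neq o}|\cT_v|}.
\end{equation}
The box $\{0,\ldots,2^k-1\}^2$, with $m=4^k$ sites, has an explicit spanning tree rooted at $(0,0)$ such that $v-\pi(v)\in\{(1,0),(0,1)\}$ for all $v\neq o$, and
\begin{equation}\label{eq:tree-box}
\bra{\mathrm{full}}e^{A_\cT}\ket{\mathrm{seed}}\geq2^{-8m}.
\end{equation}
\end{lem}

\begin{proof}
The first identity holds because $|\langle1|\varphi\rangle|^2=0.9$. Next, consider the orderings of the non-root vertices in which parents precede their children. By the hook-length formula for trees \cite[Lemma~6.2]{Bou15}, there are $(m-1)!/\prod_{v\neq o}|\cT_v|$ of them. Each contributes $0.3^{\,m-1}$ to $\bra{\mathrm{full}}A_\cT^{m-1}\ket{\mathrm{seed}}$. All terms of the exponential series are nonnegative, so \eqref{eq:tree-general} follows.

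For $0<x<2^k$, let $\mathrm v(x)$ be the exponent of the largest power of two dividing $x$, and let $\mathrm v(0)=k$. For $(x,y)\neq(0,0)$, define
\begin{equation}
\pi(x,y)\coloneqq\begin{cases}(x-1,y)&\text{if }\mathrm v(y)\geq\mathrm v(x),\\(x,y-1)&\text{otherwise.}\end{cases}
\end{equation}
The coordinate being decreased is nonzero in both cases, so this defines a spanning tree of the box.

Call $\ell(x,y)\coloneqq\max\{\mathrm v(x),\mathrm v(y)\}$ the level of $(x,y)$. Passing to the parent preserves a coordinate that attains this maximum, so it cannot lower the level. Thus $\cT_v$ is a connected set of sites of level at most $\ell(v)$. If $\ell(v)<k$, this set avoids all rows and columns whose index is divisible by $2^{\ell(v)+1}$. Hence $|\cT_v|\leq4^{\ell(v)+1}$, and this bound is trivial if $\ell(v)=k$. For $j\geq1$, at most $2^{1-j}m$ sites have level at least $j$. Therefore
\begin{equation}
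\sum_v(\ell(v)+1)\leq m+\sum_{j\geq1}2^{1-j}m=3m,
\end{equation}
so that $\prod_v|\cT_v|\leq64^m$. Since $0.3/64>2^{-8}$, we obtain \eqref{eq:tree-box}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
We have $0\leq H\leq2Jn$, so the upper bound is Lemma~\ref{lem:F}(1) with $H''=0$.

The all-zeros state $\ket\Omega$ is annihilated by $H$, and $V\ket\Omega=\ket{\mathrm{seed}}$. The matrix $H/J$ dominates $A_\cT$ entrywise, where $\cT$ is the tree of Lemma~\ref{lem:tree}. Applying \eqref{eq:positivity} with $\tau=1+(\tau-2)+1$ gives
\begin{equation}
\bra{\mathrm{seed}}e^{rH}\ket{\mathrm{seed}}\geq2^{-16n}e^{0.9(\tau-2)(n-1)}.
\end{equation}
Since $Z\leq2^n$, Lemma~\ref{lem:F}(2) shows that, for both choices of $W$,
\begin{equation}
\ln\cI\geq(0.9\tau-1.8-17\ln2)\,n-O(\ln n).
\end{equation}
The coefficient of $n$ is strictly larger than $\tau/2$ when $\tau\geq35$.
\end{proof}

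\section{Hardness of estimating \texorpdfstring{$\alpha$-$z$}{alpha-z} information matrices}\label{sec:hard}

We now state the main theorem. Its proof combines the construction in Section~\ref{sec:construction} with a block decomposition (Lemma~\ref{lem:blocks}) and a two-sided estimate of the matrix element (Proposition~\ref{prop:size}).

\begin{thm}\label{thm:hard}
There are absolute constants $R_0,\tau_0,c>0$ with the following property. Fix $\alpha>1$, $z>0$, and a rational $J$ with $rJ\geq\tau_0$. Then there are a constant $C=C(\alpha,z,J)$ and a family of two-dimensional lattice Hamiltonians $H(\theta)$ of range $R_0$ and strength $J$, in which $H_1$ acts on a single qubit, such that the following statements hold for $\cI=[I_{\alpha,z}(\theta)]_{1,1}$.
\begin{enumerate}
\item The state $\rho(\theta)$ can be prepared to trace distance $\varepsilon$ in quantum time $\mathrm{poly}(n,1/\varepsilon)$.
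\item It is $\mathsf{NP}$-hard to distinguish $\cI\geq e^{c\,rJn}$ from $\cI\leq C$, even if all $\theta_j$ belong to a fixed finite set.
\item Under the promise that $\cI\leq C$, it is $\#\mathsf P$-hard, under polynomial-time Turing reductions, to estimate $\cI$ to additive error one.
\end{enumerate}
Items 2 and 3 also hold when $\cI$ is the $\alpha$-$z$ information of the time-evolved family $e^{-i\phi H_1}\rho(\theta)e^{i\phi H_1}$.
\end{thm}

\begin{cor}\label{cor:noalg}
Let $\alpha,z,J,C$ be as in Theorem~\ref{thm:hard}. Suppose that a polynomial-time quantum algorithm, given $H(\theta)$ and copies of $\rho(\theta)$, estimates $\cI$ to additive error one with probability at least $2/3$, for every two-dimensional lattice Hamiltonian of range $R_0$ and strength $J$ with $\cI\leq C$. Then $\mathsf P^{\#\mathsf P}\subseteq\mathsf{BQP}$.
\end{cor}

\begin{proof}
By item 1, the polynomially many copies can be prepared with total error $1/100$ in polynomial time. Taking the median of repeated runs makes the failure probability exponentially small. The resulting procedure answers all queries of the reduction in item 3.
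\end{proof}

\begin{rem}
The theorem applies to every pair $(\alpha,z)$ with $\alpha>1$ at a suitable constant temperature, whether or not data processing holds for that pair. For the RLD matrix, the condition is $J\geq\tau_0$. For the Petz--R\'enyi matrices, $r=\alpha-1$ is unbounded. Hardness therefore occurs at any fixed temperature, however high, once $\alpha\geq1+\tau_0/J$.
\end{rem}

\subsection{Construction of the Hamiltonian}\label{sec:construction}

Call a circuit \emph{rational} if each gate is a real orthogonal matrix with rational entries that acts on at most three qubits. Examples of such gates are NOT, CNOT, Toffoli, SWAP, and the tensor product of two Hadamard gates. Let $\acc(\mathcal C)$ be the probability that the first qubit of $\ket\chi\coloneqq\mathcal C\ket{0\cdots0}$ is measured to be one.

The input to the construction is a rational circuit $\mathcal C$ on $w-1\geq6$ qubits with $\acc(\mathcal C)\leq1/16$, together with a power of four, $m$. Define
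\begin{equation}\label{eq:gamma}
\gamma\coloneqq2\arcsin\sqrt{\acc(\mathcal C)},\qquad\text{so that}\qquad2\sqrt{\acc(\mathcal C)}\leq\gamma\leq\pi\sqrt{\acc(\mathcal C)}\leq\frac\pi4 .
\end{equation}

\paragraph{The reflection.}
Add one spare qubit, and let $U\coloneqq(I-2\proj\chi)\otimes I$. On $w\geq7$ qubits, a NOT gate with $w-2$ controls is a product of $O(w)$ Toffoli gates, with no assumption on the state of the remaining qubit \cite[Corollary~7.4]{BBC95}. Conjugate this gate by a pair of Hadamard gates on the target and the spare qubit, and then by NOT gates. The result is the reflection about $\ket{0\cdots0}$. Conjugating by $\mathcal C$ gives $U$.

After inserting SWAP gates, we can write $U=U_g\cdots U_1$, where each $U_i$ is rational and acts on at most three consecutive qubits of a line. Identity gates may be appended to increase $g$.

\paragraph{The data qubits.}
Arrange qubits in rows $0,\ldots,g$, each of length $w$. Set $T\coloneqq2gw+2$ and $N\coloneqq2T$. We define operators $K_1,\ldots,K_N$ on these qubits, and a site $x_j$ for each $j>T$.
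\begin{itemize}
\item The first $T$ operators are the identity.
\item $K_{T+1}$ is the projection $P\coloneqq\proj0$ on the first qubit of row $0$, and $x_{T+1}$ is the site of that qubit.
\item For $i=1,\ldots,g$ in turn, there are $2w$ steps. The first $w$ visit the sites of row $i-1$ from left to right. One of them, at a site in the support of $U_i$, applies $U_i$ to that row, and the others are the identity. The next $w$ steps visit the same sites from right to left, and each swaps the qubit there with its neighbor in row $i$.
\item $K_N$ is the projection $\proj1$ on the first qubit of row $g$, and $x_N$ is the site of that qubit.
\end{itemize}
For $1\leq j\leq T$, put $\bar\jmath\coloneqq N+1-j$ and $x_j\coloneqq x_{\bar\jmath}$. Finally, put $x_0\coloneqq x_1$. Consecutive sites in the list $x_0,\ldots,x_N$ are equal or adjacent, and each site occurs a bounded number of times.

\paragraph{The clock.}
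Place a clock qubit $c_j$ at $x_j$ for $0\leq j\leq N$. For $1\leq j\leq N$, define
\begin{equation}
M_j\coloneqq\proj1_{c_{j-1}}\otimes\proj0_{c_{j+1}}\otimes\frac12\begin{pmatrix}K_j^\dag K_j&K_j^\dag\\K_j&K_jK_j^\dag\end{pmatrix}.
\end{equation}
The blocks refer to the basis $\ket0,\ket1$ of $c_j$, and the factor on $c_{N+1}$ is omitted. Each $M_j$ is a projection, because $K_j$ is a unitary or a projection. Define the \emph{defect} projections
\begin{equation}
D_j\coloneqq\proj0_{c_j}\otimes\proj1_{c_{j+1}}\quad(1\leq j<N),\qquad D_N\coloneqq0.
\end{equation}
Only $M_j$ and $M_{j+1}$ can flip $c_j$ or $c_{j+1}$, and $M_jD_j=M_{j+1}D_j=0$. Hence every $D_j$ commutes with every $M_i$. The $T$ \emph{clock terms} are
\begin{equation}\label{eq:clockterm}
h_j\coloneqq(I-D_{\bar\jmath})M_j+M_{\bar\jmath}\qquad(1\leq j\leq T).
\end{equation}
Thus the first half of the clock does not touch the data, and it can advance only where the second half has no defect.

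\paragraph{The amplifier.}
Take the tree $\cT$ of Lemma~\ref{lem:tree} on a box with $m$ sites, translated so that its root is at $x_N$. Use $c_N$ as the root qubit, and put a new qubit on every other vertex. The $m-1$ summands of \eqref{eq:AT} are the \emph{tree terms}.

\paragraph{The switches.}
Let $(h_e)_{e\in\mathcal E}$ list all clock terms and tree terms. They satisfy $0\leq h_e\leq2$, and each acts on boundedly many qubits within bounded distance. Each shares a qubit with at most $\delta$ others, where $\delta\geq1$ is an absolute constant. Fix an integer $b$ such that
\begin{equation}\label{eq:b}
2^b-1\geq8\delta^2(\delta+1).
\end{equation}
Next to each term, place a new register of $b$ qubits, and let $S_e$ be the projection onto its all-ones state. The Hamiltonian and the perturbation are
\begin{equation}\label{eq:H}
H\coloneqq J\sum_{e\in\mathcal E}S_e\otimes h_e,\qquad V\coloneqq X_{c_0}.
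\end{equation}

Each site holds boundedly many qubits. Replacing sites by blocks of constant size therefore puts the qubits at distinct points, with an absolute bound $R_0$ on the range. Every Pauli coefficient of $S_e\otimes h_e$ is rational and has magnitude at most $2^{1-b}$. A non-identity Pauli string occurs in at most $\delta+1$ terms, so $H$ has strength $J$ by \eqref{eq:b}.

Since $H$ is diagonal on $c_0$, we have $\Tr[Ve^{-H}]=0$, and we may take $H_1=V$ with $\theta_1=0$. Both versions of $\cI$ in Theorem~\ref{thm:hard} are then given by \eqref{eq:cI}.

The switches ensure that only small clusters of terms are typically active in the thermal state. This gives the following lemma, which is proved in Appendix~\ref{app:prep}.

\begin{lem}\label{lem:prep}
For every fixed rational $J>0$, the thermal state of \eqref{eq:H} can be prepared to trace distance $\varepsilon$ in quantum time polynomial in the input length and $1/\varepsilon$. A deterministic classical algorithm approximates $Z=\Tr[e^{-H}]$ to relative error $\varepsilon$ within the same kind of time bound.
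\end{lem}

\subsection{Block decomposition}

We now show that the perturbation $V$ reaches the amplifier in only one type of invariant subspace.

Consider a system made of the qubit $c_0$, a register with basis $\ket0,\ldots,\ket N$, a two-level system with basis $\ket{a_0},\ket{a_1}$, and the non-root tree qubits with their switches. Put
\begin{equation}
\widehat M_j\coloneqq\tfrac12(\ket{j-1}+\ket j)(\bra{j-1}+\bra j),\qquad\ket{q_\gamma}\coloneqq\sin\gamma\,\ket{a_0}+\cos\gamma\,\ket{a_1}.
\end{equation}
Let $\widehat A$ be the sum of $S_e\otimes h_e$ over the tree terms, with $\proj1_{c_N}$ replaced by $\proj N$. For all real $\gamma$, define
\begin{multline}\label{eq:Hhat}
\widehat H(\gamma)\coloneqq J\Big(\proj1_{c_0}\otimes\widehat M_1+\sum_{j\neq1,\,T+1,\,N}\widehat M_j\\
+\widehat M_{T+1}\otimes\proj{a_0}+\widehat M_N\otimes\proj{q_\gamma}+\widehat A\Big).
\end{multline}
The projections $\widehat M_j$ with even $j$ are mutually orthogonal, as are those with odd $j$. Hence
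\begin{equation}\label{eq:Hhat-norm}
0\leq\widehat H(\gamma)\leq2J+J(m-1)=J(m+1).
\end{equation}

Call a subspace \emph{blocked} if it is invariant under the Hamiltonian and under $V$, and if the restrictions of these operators satisfy the hypothesis of Lemma~\ref{lem:F}(1) with $E=2J$.

\begin{lem}\label{lem:blocks}
The Hilbert space of \eqref{eq:H} is an orthogonal sum of blocked subspaces and of $2^{gw+1}$ invariant subspaces on which $(H,V)$ is unitarily equivalent to $(\widehat H(\gamma),X_{c_0})$, with $\gamma$ as in \eqref{eq:gamma}. Moreover, the Hilbert space of $\widehat H(0)$ is an orthogonal sum of two blocked subspaces.
\end{lem}

\begin{proof}
The clock switches $S_1,\ldots,S_T$ and the defects $D_1,\ldots,D_{N-1}$ commute with each other, with $V$, with every $M_j$, and with the tree terms. We consider their joint eigenspaces one at a time.

\emph{Eigenspaces in which some clock switch is zero or some defect is one.} Let $j\leq T$ be the smallest index for which $S_j=0$, or $D_j=1$, or $D_{\bar\jmath}=1$. Such an index exists, because every index of a defect is of the form $j$ or $\bar\jmath$ with $j\leq T$. In each of the three cases, $S_j(I-D_{\bar\jmath})M_j$ vanishes on the eigenspace.

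By minimality of $j$, the restriction of $H$ is $H'+H''$, where $H'=J\sum_{i<j}M_i$ and $H''$ is a combination of switched tree terms and of the $M_i$ with $i>j$. The operator $H'$ acts only on $c_0,\ldots,c_j$. The operator $H''$ does not act on $c_0,\ldots,c_{j-1}$. Both are diagonal on $c_j$. Thus $H''$ commutes with $H'$ and with $V$.

Since $D_1=\cdots=D_{j-1}=0$, the string $c_1\cdots c_j$ has the form $1^t0^{j-t}$. For $i<j$, the projection $M_i$ is supported on $t\in\{i-1,i\}$. Separating even and odd $i$ gives $0\leq H'\leq2J$. The eigenspace is therefore blocked.

\emph{The remaining eigenspace.} Here all clock switches are one, and the qubits $c_1,\ldots,c_N$ lie in the span of the states $\ket t\coloneqq\ket{1^t0^{N-t}}$, $0\leq t\leq N$. Let $\mathcal U_t$ be the product $K_t\cdots K_1$ with the two projections left out. Conjugate by $\sum_t\proj t\otimes\mathcal U_t$. This fixes $V$ and the tree terms, and it turns $H$ into
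\begin{equation}\label{eq:rotated}
J\Big(\proj1_{c_0}\otimes\widehat M_1+\sum_{j\neq1,\,T+1,\,N}\widehat M_j+\widehat M_{T+1}\otimes P+\widehat M_N\otimes Q+\widehat A\Big),
\end{equation}
where $Q=\mathcal U_N^\dag K_N\mathcal U_N$. Undoing the gates and swaps shows that $Q=U^\dag(I-P)U$, acting on row $0$.

Write $\ket\chi=-\cos(\gamma/2)\ket{a_0}+\sin(\gamma/2)\ket{a_1}$, where $\ket{a_0}$ and $\ket{a_1}$ are unit vectors whose first qubits are zero and one, respectively. If $\gamma=0$, any such $\ket{a_1}$ will do. Then
\begin{equation}
(I-2\proj\chi)\ket{a_1}=\sin\gamma\,\ket{a_0}+\cos\gamma\,\ket{a_1}=\ket{q_\gamma}.
\end{equation}
The span of $\ket{a_0}$ and $\ket{a_1}$ is thus invariant under $P$ and $Q$. On it, $P=\proj{a_0}$ and $Q=\proj{q_\gamma}$. The spare qubit and the $gw$ qubits in the other rows do not appear in \eqref{eq:rotated}. We obtain $2^{gw+1}$ copies of $\widehat H(\gamma)$.

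On the orthogonal complement of this span, $U$ is the identity, and so $Q=I-P$. Split the complement according to the eigenvalue of $P$. If $P=0$, the term containing $\widehat M_j$ vanishes for $j=T+1$. If $P=1$, it vanishes for $j=N$. In either case, let $H'$ be the sum of the terms of \eqref{eq:rotated} that contain some $\widehat M_i$ with $i<j$. Then $0\leq H'\leq2J$, and $H'$ is supported on $t\leq j-1$.

Every other nonzero term is either supported on $t\geq j$, or acts only on non-root tree qubits and their switches. Such a term commutes with $H'$ and with $V$. Both subspaces are therefore blocked. The same argument applies to $\widehat H(0)$, because $\proj{q_0}=I-\proj{a_0}$.
\end{proof}

\subsection{Size of the matrix element}

The next proposition says that, for small $\gamma$, the element is $\Gamma\gamma^2/Z$ up to a bounded error. The gain $\Gamma$ is exponentially large and does not depend on the gates of the circuit. Set $\tau_0\coloneqq100(b+2)$.

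\begin{prop}\label{prop:size}
Let $\tau=rJ\geq\tau_0$, and fix either choice of $W$ in \eqref{eq:cI}. There are constants $C_1$ and $m_0$, depending only on $\alpha,z,J$, such that the following statements hold whenever $m\geq\max\{T^2,m_0\}$.
\begin{enumerate}
\item $n\leq(b+2)m$ and $1\leq Z\leq e^{0.01\tau m}$.
\item $\cI\geq\gamma^2e^{0.79\tau m}-1$.
\item There is a number $\Gamma\in[e^{0.7\tau m},e^{1.2\tau m}]$, depending only on $\alpha,z,J,w,g,m$ and the choice of $W$, such that
\begin{equation}
\gamma\leq e^{-0.3\tau m}\quad\Longrightarrow\quad\left|\cI-\frac{\Gamma\gamma^2}Z\right|\leq C_1 .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Below, ``for large $m$'' means for $m$ above a threshold that depends only on $\alpha,z,J$.

\emph{Item 1.} The tree and its switches use at most $(b+1)m$ qubits. The other parts use $O(T)=O(\sqrt m)$ qubits. Hence $n\leq(b+2)m$ for large $m$. Since $H\geq0$, we have $Z\leq2^n\leq e^{0.01\tau m}$. Since $H$ vanishes when all switches are zero, $Z\geq1$.

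\emph{Reduction to one block.} On the blocks of type $\widehat H(\gamma)$, the operator $W$ becomes $\widehat W=X_{c_0}$ or $\widehat W=iJ[\proj1,X]_{c_0}\otimes\widehat M_1$. Neither depends on $\gamma$, and $\|\widehat W\|\leq1+J$. For all real $\gamma$, define
\begin{equation}
F_*(\gamma)\coloneqq2^{gw+1}F(\widehat H(\gamma),\widehat W).
\end{equation}
This function depends on the circuit only through $w$ and $g$. Put $C_0\coloneqq(1+4J^2)e^{2\tau}$. For the value of $\gamma$ in \eqref{eq:gamma}, Lemmas~\ref{lem:F}(1) and \ref{lem:blocks} give
\begin{align}
0&\leq F(H,W)-F_*(\gamma)\leq C_0Z,\label{eq:rest}\\
0&\leq F_*(0)\leq C_0\,2^{gw+1}\Tr[e^{-\widehat H(0)}]\leq C_0e^JZ.\label{eq:atzero}
\end{align}
The last step uses $\|\widehat H(\gamma)-\widehat H(0)\|\leq J$ and $2^{gw+1}\Tr[e^{-\widehat H(\gamma)}]\leq Z$.

\emph{Item 2.} For any $\gamma\in[0,\pi/4]$, the matrix $A\coloneqq\widehat H(\gamma)/J$ has nonnegative entries in the product basis. Set all tree switches to one, and list the other registers in the order $c_0$, clock, two-level system, tree. Consider the basis vectors
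\begin{equation}
\begin{aligned}
\ket\Omega&=\ket{0,\,0,\,a_0,\,0\cdots0},&\ket{u_0}&=\ket{1,\,0,\,a_0,\,0\cdots0},\\
\ket{u_1}&=\ket{1,\,N,\,a_1,\,0\cdots0},\qquad&\ket{u_2}&=\ket{1,\,N,\,a_1,\,1\cdots1}.
\end{aligned}
\end{equation}
Then $A\ket\Omega=0$ and $V\ket\Omega=\ket{u_0}$.

Advancing the clock one step at a time leads from $u_0$ to $u_1$. Each of the first $N-1$ steps has matrix element $1/2$. The last has matrix element $\frac12\sin\gamma\cos\gamma\geq\gamma/4$. Together with Lemma~\ref{lem:tree}, this gives
\begin{equation}
\bra{u_1}e^A\ket{u_0}\geq\frac{\gamma}{2^{N+1}N!},\qquad\bra{u_2}e^A\ket{u_1}\geq2^{-8m},\qquad\bra{u_2}A\ket{u_2}\geq0.9(m-1).
\end{equation}
Apply \eqref{eq:positivity} to the sequence $u_0,u_1,u_2,u_2,u_1,u_0$, with times $1,1,\tau-4,1,1$. We find
\begin{equation}
\bra{u_0}e^{r\widehat H(\gamma)}\ket{u_0}\geq\frac{\gamma^2}{4^{N+1}(N!)^2}\,2^{-16m}\,e^{0.9(\tau-4)(m-1)}.
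\end{equation}
Since $N\leq2\sqrt m$, the denominator is $e^{o(m)}$. Since $\tau\geq300$, we have $0.9(\tau-4)-16\ln2>0.8\tau$. Lemma~\ref{lem:F}(2) and \eqref{eq:Hhat-norm} now give, for large $m$,
\begin{equation}\label{eq:Flower}
F_*(\gamma)\geq\gamma^2e^{0.8\tau m}-1\qquad(0\leq\gamma\leq\pi/4).
\end{equation}
Item 2 follows from \eqref{eq:rest}, \eqref{eq:Flower}, and item 1.

\emph{Item 3.} Changing the sign of $\ket{a_0}$ maps $\widehat H(\gamma)$ to $\widehat H(-\gamma)$ and fixes $\widehat W$. Hence $F_*$ is even. The first four derivatives of $\widehat H$ have norm at most $8J$, and the $2^{gw+1}$ blocks have total dimension at most $2^n\leq e^{0.01\tau m}$. By Lemma~\ref{lem:F}(3) and \eqref{eq:Hhat-norm}, for large $m$ the first four derivatives of $F_*$ are bounded in magnitude by $e^{1.2\tau m}$.

Put $\Gamma\coloneqq F_*''(0)/2$ and $\gamma_*\coloneqq e^{-0.3\tau m}$. Then $\Gamma\leq e^{1.2\tau m}$, and Taylor's theorem gives
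\begin{equation}\label{eq:taylor}
\left|F_*(\gamma)-F_*(0)-\Gamma\gamma^2\right|\leq e^{1.2\tau m}\gamma^4\leq1\qquad(|\gamma|\leq\gamma_*).
\end{equation}
Evaluate this at $\gamma_*$, and use \eqref{eq:atzero} and \eqref{eq:Flower}. For large $m$,
\begin{equation}
\Gamma\gamma_*^2\geq e^{0.2\tau m}-2-C_0e^Je^{0.01\tau m}\geq e^{0.1\tau m}.
\end{equation}
Thus $\Gamma\geq e^{0.7\tau m}$. Finally, combine \eqref{eq:rest}, \eqref{eq:atzero}, and \eqref{eq:taylor}, and divide by $Z\geq1$. This proves item 3 with $C_1\coloneqq\lceil C_0(1+e^J)+1\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

The family consists of the Hamiltonians \eqref{eq:H}, so item 1 is Lemma~\ref{lem:prep}. For the other items we use two known ideas. Differences of counts can be written as quantum amplitudes \cite{FGHP99}, and multiplicative estimates of such differences determine the counts exactly \cite{Aar11}. Set
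\begin{equation}
Y_*\coloneqq\lceil10e^{2J}(2C_1+3)\rceil,\qquad C\coloneqq Y_*+C_1 .
\end{equation}
In every use of the construction, $m$ is the smallest power of four that exceeds both $T^2$ and a sufficiently large constant depending on $\alpha,z,J$.

\paragraph{Circuits for counting.}
Let $\psi$ be a Boolean formula in $k$ variables with $\#\psi$ satisfying assignments, and let $y\in\{0,\ldots,2^k\}$. Define a Boolean function $\psi_y$ on $k+1$ bits by setting $\psi_y(0,x)=\psi(x)$, and $\psi_y(1,x)=1$ if and only if $x\geq y$. Here $x$ is read as an integer in $[0,2^k)$. Then
\begin{equation}
2^{-k-1}\sum_{x'\in\{0,1\}^{k+1}}(-1)^{\psi_y(x')}=2^{-k}(y-\#\psi).
\end{equation}
Let $\mathcal B_y$ apply Hadamard gates to $k+1$ qubits, then the phase $(-1)^{\psi_y}$, then Hadamard gates again, and let it accept if all $k+1$ qubits are zero. Pairing each Hadamard gate with one on an otherwise unused qubit makes the circuit rational. It has polynomial size, uses a fixed finite gate set, and satisfies
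\begin{equation}\label{eq:acc}
\acc(\mathcal B_y)=4^{-k}(\#\psi-y)^2 .
\end{equation}

We also need to attenuate acceptance probabilities. For $i\geq3$, put $\eta_i\coloneqq2^{i+1}/(4^i+1)$. Both $\eta_i$ and $\sqrt{1-\eta_i^2}$ are rational, and
\begin{equation}
\eta_i<\tfrac14,\qquad2^{-i}\leq\eta_i\leq2^{1-i},\qquad\eta_i\leq2\eta_{i+1}.
\end{equation}
Given a rational circuit $\mathcal B$, let $\mathcal B^{(i)}$ also rotate a fresh qubit to $\sqrt{1-\eta_i^2}\ket0+\eta_i\ket1$, and let it accept if this qubit is one and $\mathcal B$ accepts. Then $\acc(\mathcal B^{(i)})=\eta_i^2\acc(\mathcal B)\leq1/16$.

\paragraph{Proof of item 2.}
Apply the construction to $\mathcal B_0^{(3)}$. The gates come from a fixed finite set, and hence so do the Pauli coefficients. If $\psi$ is unsatisfiable, then $\gamma=0$, and Proposition~\ref{prop:size}(3) gives $\cI\leq C_1\leq C$. Otherwise, \eqref{eq:gamma} and \eqref{eq:acc} give $\gamma\geq2^{-k-2}$, where $k\leq T\leq\sqrt m$. Proposition~\ref{prop:size}(1) and (2) then give
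\begin{equation}
\cI\geq e^{0.7\tau m}\geq e^{c\,rJn},\qquad c\coloneqq\frac{0.7}{b+2}.
\end{equation}

\paragraph{Proof of item 3.}
Assume an oracle that returns $\cI$ to additive error one whenever $\cI\leq C$. Let $\mathcal B$ be a rational circuit on at least $k$ qubits whose acceptance probability is either zero or at least $4^{-k}$. We first show how to approximate $\Gamma\acc(\mathcal B)$ within a constant factor, without ever violating the promise.

Apply the construction to the circuits $\mathcal B^{(i)}$, using the same $w,g,m$ for all $i$. Denote the resulting quantities by $\gamma_i,Z_i,\cI_i$, and put
\begin{equation}
Y_i\coloneqq\Gamma\gamma_i^2/Z_i\geq e^{0.69\tau m}\gamma_i^2 .
\end{equation}
These numbers have four properties.
\begin{enumerate}
\item[(a)] If $Y_i\leq Y_*$, then $\gamma_i\leq e^{-0.3\tau m}$. Hence $|\cI_i-Y_i|\leq C_1$ and $\cI_i\leq C$.
\item[(b)] For $i\geq4$, $Y_{i-1}\leq10e^{2J}Y_i$. Indeed, $\gamma_{i-1}\leq\pi\gamma_i$ by \eqref{eq:gamma}. The rotation enters $U$ only twice, so the two Hamiltonians differ by at most $2J$ in norm, and $Z_i\leq e^{2J}Z_{i-1}$.
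\item[(c)] For $i_0\coloneqq\lceil\tau\rceil m$, we have $Y_{i_0}\leq4\pi^2\,4^{-\tau m}e^{1.2\tau m}\leq1$.
\item[(d)] If $\acc(\mathcal B)\neq0$, then $\gamma_3\geq2^{-k-2}$, and so $Y_3>Y_*$.
\end{enumerate}

Query the oracle for $i=i_0,i_0-1,\ldots,3$, and stop as soon as an answer exceeds $C_1+2$. We claim that $Y_i\leq Y_*$ at every query. This holds at the first query by (c). Suppose that it holds at $i$ and that the answer is at most $C_1+2$. Then $Y_i\leq2C_1+3$ by (a), and so $Y_{i-1}\leq Y_*$ by (b). This proves the claim. By (a), every query satisfies the promise, and every answer is within $C_1+1$ of $Y_i$.

If $\acc(\mathcal B)=0$, then all $Y_i$ vanish, and no answer exceeds $C_1+2$. If $\acc(\mathcal B)\neq0$, then (d) forces the procedure to stop at some $i\geq4$, and there $1\leq Y_i\leq Y_*$. By \eqref{eq:gamma},
\begin{equation}
\frac{Z_i}{\pi^2\eta_i^2}\leq\Gamma\acc(\mathcal B)\leq\frac{Y_*Z_i}{4\eta_i^2}.
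\end{equation}
Lemma~\ref{lem:prep} provides $Z_i$ within a factor of two. We have thus found $\Gamma\acc(\mathcal B)$ within a constant factor.

Run the same procedure on a circuit that always accepts, padding the two circuits so that they lead to the same $w,g,m$. This gives $\Gamma$ within a constant factor, and hence $\acc(\mathcal B)$ as well. Taking $\mathcal B=\mathcal B_y$ and using \eqref{eq:acc}, we can compute in polynomial time a number $\mathrm{est}(y)$ such that
\begin{equation}
|\#\psi-y|\leq\mathrm{est}(y)\leq C_2\,|\#\psi-y|,
\end{equation}
where $C_2\geq1$ depends only on $\alpha,z,J$.

Finally, suppose that $\#\psi$ is known to lie in a subinterval of $[0,2^k]$ of length $\ell$. Choose $O(C_2)$ integers in it such that every integer in the interval is within $\ell/(4C_2)$ of one of them. The chosen integer $y$ that minimizes $\mathrm{est}(y)$ satisfies $|\#\psi-y|\leq\mathrm{est}(y)\leq\ell/4$. This halves the interval. After $k+1$ rounds, $\#\psi$ is determined exactly.

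The argument applies to both choices of $W$, so it covers the time-evolved family too. \qed

\section{Efficient estimation at weak coupling and in one dimension}\label{sec:easy}

This section shows that Corollary~\ref{cor:noalg} needs both the second dimension and a lower bound on $rJ$. The commutator estimates below are versions, for Pauli expansions, of the classical bounds of Robinson \cite{Rob68} and Araki \cite{Ara69}. Theorem~\ref{thm:formula} turns them into algorithms.

\begin{thm}\label{thm:easy}
Fix $\alpha>1$ and $z>0$. Consider $d$-dimensional lattice Hamiltonians of range $R$ and strength $J$, in either of the following cases:
\begin{enumerate}
\item $2\Delta rJ<1$, with $K\coloneqq(1-2\Delta rJ)^{-1}$;
\item $d=1$, with $K\coloneqq\exp(vr+2e^{vr})$ and $v\coloneqq2\Delta(R+1)J$.
\end{enumerate}
Then $|[I_{\alpha,z}(\theta)]_{i,j}|\leq2K+2$ for all $i,j$. If $\alpha$ and $z$ are rational, each element can be estimated to additive error $\varepsilon\in(0,1)$, with probability at least $2/3$, from $O(K^2/\varepsilon^2)$ copies of $\rho(\theta)$ in time $\mathrm{poly}(n,1/\varepsilon)$.
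\end{thm}

\begin{proof}
Write $H=H(\theta)$ and $\ad_H(Y)=[H,Y]$. Let $\|Y\|_{\mathrm P}$ be the sum of the magnitudes of the Pauli coefficients of $Y$, and set
\begin{equation}
B(s)\coloneqq\sum_{\ell\geq0}\frac{s^\ell}{\ell!}\,\|\ad_H^\ell(H_i)\|_{\mathrm P}\qquad(s\geq0).
\end{equation}
Expand $\ad_H^\ell(H_i)$ over sequences of $\ell$ terms of $H$. Each sequence contributes a multiple of one Pauli string, with coefficient of magnitude at most $(2J)^\ell$. It contributes zero unless each of its terms overlaps $H_i$ or an earlier term. There are at most $\Delta^\ell\ell!$ sequences with this property. Thus $B(s)\leq(1-2\Delta Js)^{-1}$ whenever $2\Delta Js<1$.

If $d=1$, follow the smallest interval that contains all supports seen so far. After it has been enlarged $k$ times, it has at most $(k+1)(R+1)$ sites. At most $(k+1)(R+1)\Delta$ terms lie inside it, and at most $2(R+1)\Delta$ terms meet it and enlarge it. Hence $B(s)\leq\sum_{k\geq0}y_k(s)$, where $y_{-1}=0$ and
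\begin{equation}
y_k'=v(k+1)y_k+2vy_{k-1},\qquad y_k(0)=\delta_{k,0}.
\end{equation}
The solution is $y_k(s)=e^{vs}(2e^{vs}-2)^k/k!$. Thus $B(s)\leq\exp(vs+2e^{vs})$ for all $s\geq0$.

In both cases, $B(r)\leq K$, and $B(r')$ is bounded independently of $n$ for some fixed $r'>r$. Let
\begin{equation}
Y\coloneqq\int_{-r}^rds\,\kappa_{\alpha,z}(s)\,e^{sH}H_ie^{-sH}.
\end{equation}
Since $\kappa_{\alpha,z}$ is even and has mass less than two, $Y$ is Hermitian and $\|Y\|\leq\|Y\|_{\mathrm P}\leq2K$. Equations \eqref{eq:Xi} and \eqref{eq:formula-thermal} now give the bound $2K+2$.

Truncating the commutator series for $Y$ at order $\ell$ causes an error of at most $2(r/r')^\ell B(r')$. It therefore suffices to take $\ell=O(1+\ln(1/\varepsilon))$. Each Pauli string that remains is supported on the union of a connected set of at most $\ell+1$ terms containing $H_i$. There are $2^{O(\ell)}$ such strings, so the truncated expansion $\sum_\Sigma y_\Sigma\Sigma$ can be computed classically in polynomial time. Its contribution to \eqref{eq:formula-thermal} is
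\begin{equation}
\sum_\Sigma y_\Sigma\int dt\,p(t)\operatorname{Re}\Tr\!\left[\rho(\theta)\,\Sigma\,e^{-itH}H_je^{itH}\right].
\end{equation}
Sample $\Sigma$ with probability proportional to $|y_\Sigma|$, sample $t$ from $p$, and perform a Hadamard test on one copy of $\rho(\theta)$, as in \cite{PW24,MPW25}. Rescaling the outcome gives an unbiased estimator of magnitude at most $2K$.

The real-time part of $\Xi_H(H_i)$ is estimated by the same test, with $\Sigma$ replaced by $e^{-it'H}H_ie^{it'H}$ and $t'$ sampled from $p_{a,z}$. The two means in \eqref{eq:formula-thermal} are measured directly. Hoeffding's inequality gives the stated number of copies. Because the densities have exponential tails, all times can be cut off at $O(1+\ln(K/\varepsilon))$, and the evolutions can be simulated in polynomial time.
\end{proof}

\begin{rem}
In one dimension, the bound on the elements must be doubly exponential in $rJ$. Let $\cT$ be a path on $n=\lceil e^{\tau/4}\rceil$ sites, rooted at one end, and take $H=JA_\cT$ and $V=X_o$. Then $\prod_{v\neq o}|\cT_v|\leq n^n$. The proof of Theorem~\ref{thm:growth}, with \eqref{eq:tree-general} in place of \eqref{eq:tree-box}, gives $\ln\cI\geq n(0.4\tau-O(1))$ as $J\to\infty$ with $\alpha$ and $z$ fixed. Thus $\cI\geq\exp(e^{rJ/4})$ for all large $J$.
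\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have extended the formulas of \cite{Wil25} for thermal and time-evolved states to $\alpha>1$, at the cost of imaginary-time evolution up to time $r=(\alpha-1)/z$. For thermal states of lattice Hamiltonians, this cost is independent of the system size in one dimension and when $rJ$ is small. In two dimensions, once $rJ$ exceeds a constant, a single element can be exponentially large. Estimating an element is then $\#\mathsf P$-hard, even when it is bounded and the state is easy to prepare.

Several questions remain. We have not optimized $R_0$ or $\tau_0$, and there is a large constant-factor gap between Theorems~\ref{thm:hard} and \ref{thm:easy}. It would be interesting to know whether there is a sharp threshold in $rJ$. Our $\#\mathsf P$-hardness proof uses two terms whose coefficients have $O(n)$ bits, whereas the $\mathsf{NP}$-hardness proof uses a fixed finite set of coefficients. We do not know whether a finite set suffices for the former. We also leave open whether hardness, like the exponential growth in Theorem~\ref{thm:growth}, occurs for translation-invariant interactions.

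\appendix

\section{Proof of Lemma~\ref{lem:prep}}\label{app:prep}

The proof is a standard polymer argument, of the kind used in \cite{HPR20,MH21}, with a truncated recursion as in \cite{Wei06}. We include it to show that the choice of $b$ does not depend on $J$.

\paragraph{Reduction to a distribution on sets.}
Put $q\coloneqq2^b-1$, and let $\tr$ denote the normalized trace on the $n_0$ qubits outside the switches. Make $\mathcal E$ a graph by joining terms that share a qubit. For $\mathcal S,\mathcal A\subseteq\mathcal E$, define
\begin{equation}
\wt(\mathcal S)\coloneqq q^{-|\mathcal S|}\tr\exp\Big(-J\sum_{e\in\mathcal S}h_e\Big),\qquad\mathcal Z(\mathcal A)\coloneqq\sum_{\mathcal S\subseteq\mathcal A}\wt(\mathcal S).
\end{equation}
The weight is multiplicative over connected components. Since $h_e\geq0$, we have $0<\wt(\mathcal S)\leq q^{-|\mathcal S|}$ for every $J$.

The switches commute with $H$. Thus $Z=2^{n_0}q^{|\mathcal E|}\mathcal Z(\mathcal E)$, and the thermal state is a mixture in which the set $\{e:S_e=1\}$ equals $\mathcal S$ with probability $\wt(\mathcal S)/\mathcal Z(\mathcal E)$. Given $\mathcal S$, the state is a tensor product. The switch registers in $\mathcal S$ hold the all-ones string, and the others hold a uniformly random different string. Each connected component of $\mathcal S$ is in the thermal state of its own terms. All remaining qubits are maximally mixed.

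\paragraph{Computing ratios.}
For $e\in\mathcal A$, put $\varrho(\mathcal A,e)\coloneqq\mathcal Z(\mathcal A\setminus\{e\})/\mathcal Z(\mathcal A)\in(0,1]$. For a set $\mathcal K$, let $\mathcal K^+$ consist of $\mathcal K$ and its neighbors. Sorting the sets $\mathcal S$ by the component that contains $e$ gives
\begin{equation}\label{eq:recursion}
\frac1{\varrho(\mathcal A,e)}=1+\sum_{\substack{e\in\mathcal K\subseteq\mathcal A\\\mathcal K\text{ connected}}}\wt(\mathcal K)\,\frac{\mathcal Z(\mathcal A\setminus\mathcal K^+)}{\mathcal Z(\mathcal A\setminus\{e\})}.
\end{equation}
By removing elements one at a time, the last quotient can be written as a product of at most $(\delta+1)|\mathcal K|$ values of $\varrho$.

A connected set of size $j$ that contains $e$ is traced out by a walk of length $2(j-1)$ starting at $e$. There are thus at most $\delta^{2j}$ such sets. By \eqref{eq:b}, the sum in \eqref{eq:recursion} is at most one, and so $\varrho\geq1/2$.

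Define approximations $\varrho_t\in(0,1]$ recursively. Let $\varrho_0\coloneqq1$. For $t\geq1$, keep only the sets with $|\mathcal K|\leq t$ in \eqref{eq:recursion}, and replace each factor $\varrho$ in the term for $\mathcal K$ by $\varrho_{t-|\mathcal K|}$. We claim that $|\varrho_t-\varrho|\leq2^{-t}$. This is clear for $t=0$. The map $x\mapsto1/(1+x)$ is $1$-Lipschitz on $[0,\infty)$, so induction gives
\begin{equation}
|\varrho_t-\varrho|\leq\sum_{j\geq1}\left(\frac{\delta^2}q\right)^j(\delta+1)\,j\,2^{j-t}\leq\frac{8\delta^2(\delta+1)}q\,2^{-t}\leq2^{-t}.
\end{equation}
The omitted sets are covered by the terms with $j>t$. The second inequality uses $\sum_{j\geq1}jx^j\leq4x$ for $x=2\delta^2/q\leq1/2$.

A weight $\wt(\mathcal K)$ involves only $O(|\mathcal K|)$ qubits and can be computed directly. The recursion therefore evaluates $\varrho_t$, to accuracy $2^{-t}$, in time $2^{O(t)}$ times a polynomial in the input length. Since $1/\mathcal Z(\mathcal E)$ is a product of $|\mathcal E|$ values of $\varrho$, each at least $1/2$, the choice $t=O(\ln(n/\varepsilon))$ gives $Z$ to relative error $\varepsilon$.

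\paragraph{Sampling.}
Begin with $\mathcal A=\mathcal E$, and choose any $e\in\mathcal A$. With probability $\varrho(\mathcal A,e)$, declare $e\notin\mathcal S$ and continue with $\mathcal A\setminus\{e\}$. With probability $\wt(\mathcal K)\mathcal Z(\mathcal A\setminus\mathcal K^+)/\mathcal Z(\mathcal A)$, declare $\mathcal K$ to be the component of $\mathcal S$ that contains $e$, and continue with $\mathcal A\setminus\mathcal K^+$. By \eqref{eq:recursion}, this samples $\mathcal S$ exactly, in at most $|\mathcal E|$ rounds.

In each round, the sets with $|\mathcal K|>t$ have total probability at most $\sum_{j>t}(\delta^2/q)^j\leq2^{-t}$. Discarding them and using $\varrho_t$ in place of $\varrho$ changes the distribution of that round by $O(2^{-t})$ in total variation. With $t=O(\ln(n/\varepsilon))$, the total error is at most $\varepsilon/2$.

Each sampled component acts on $O(t)$ qubits. Its thermal state can be computed classically and prepared to error $\varepsilon/(2|\mathcal E|)$ with $2^{O(t)}$ gates. The whole procedure runs in polynomial time. \qed

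\end{document}
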